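\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\ii}{\mathrm i}
\renewcommand{\labelenumi}{(\arabic{enumi})}

\title{\bf A Short Proof of the Joint Null Limit for Rank-Based Max-Sum Tests of Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Liu and Feng (2024) test the independence of two high-dimensional random vectors by combining the maximum and the sum of squares of their cross rank correlations. Their main result is that the two statistics are asymptotically independent under the null hypothesis, for three classes of rank correlations. We give one short proof for all three classes. After conditioning on one of the two samples, a single product of characteristic functions yields the normal limit, the Gumbel limit and their independence. The argument uses only fourth moments of the sum, and tail probabilities of one or two correlations at a time. For the two non-degenerate classes, it also enlarges the permitted dimension from polynomial in the sample size $n$ to $\exp\{o(n^{1/3})\}$.
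\end{abstract}

\section{Introduction}

Independence of two random vectors $\bm X\in\mathbb R^p$ and $\bm Y\in\mathbb R^q$ can be tested through the $p\times q$ array of rank correlations between their coordinates. A sum over the array detects many weak signals, and its maximum detects a few strong ones. If the two statistics are asymptotically independent under the null hypothesis, their p-values can be combined by Fisher's rule.

For mutual independence within one vector, maxima of rank correlations were studied by Han, Chen and Liu (2017) and Drton, Han and Shi (2020), and sums by Leung and Drton (2018). For two vectors, Zhou et al.\ (2024) studied sums of rank correlations. Wang, Liu and Feng (2024), hereafter WLF, introduced the corresponding max-sum tests, which rest on the asymptotic independence stated in their Theorems 2.6, 2.11 and 2.16.

The proof in WLF has three stages. The Gumbel limit comes from joint tail probabilities of every order, which require a multivariate Gaussian approximation and, for degenerate kernels, a long analysis of dependent quadratic forms. The normal limit comes from a central limit theorem for $m$-dependent variables. Independence then comes from inclusion--exclusion, after deleting from the sum the neighbours of each finite set of exceedances. Related schemes appear in Feng et al.\ (2024) and Zhao, Wang and Feng (2026). Recently, Shi (2026) distilled the last stage into a general criterion, whose conditions must be checked for $k$-fold exceedances for every $k$.

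We return to an older method. Chow and Teugels (1979) treated the sum and maximum of independent variables through the transform $\E\{e^{\ii u\,\mathrm{sum}}I(\max\le z)\}$. Anderson and Turkman (1991) and Hsing (1995) extended their result to stationary mixing sequences. Our blocking argument follows this line of work, and controlling exceedances through pairs alone is familiar from Arratia, Goldstein and Gordon (1989). The obstacle here is that every row of the array depends on the whole sample of $\bm Y$. We remove it by conditioning on that sample. This costs little, because each single rank correlation is independent of it, a property of relative ranks used by Han, Chen and Liu (2017) and Leung and Drton (2018).

The contributions of this paper are as follows.
\begin{enumerate}
\item We prove the joint limit for all three classes at once. No result of WLF is used, and neither marginal limit is assumed.
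\item We avoid inclusion--exclusion, joint tails of three or more correlations, and sharp joint tails of any order. A crude bound for pairs suffices, because the hypotheses already force the ranges of dependence to be $(pq)^{o(1)}$.
\item We weaken several hypotheses. We also avoid an independence claim in the deletion step of WLF that does not hold exactly; see Example \ref{ex}.
\end{enumerate}

\textsc{Notation.} We write $I(\cdot)$ for an indicator, $\Phi$ for the standard normal distribution function, $\|\cdot\|_r$ for the $L^r$ norm and $\|\cdot\|$ for the Euclidean or operator norm. The dimensions and the law of the data may depend on $n$. Limits are taken as $n\to\infty$, with $p\to\infty$ and $q\ge1$ arbitrary. Positive constants $c$ and $C$ may change from line to line and do not depend on $n$.

Section 2 defines the statistics and states the theorem, and Section 3 concludes. Appendix A proves the theorem, and Appendix B proves three lemmas about at most four correlations at a time.

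\section{Test statistics}

Let $(\bm X_k,\bm Y_k)$, $1\le k\le n$, be independent copies of $(\bm X,\bm Y)$, whose coordinates have continuous distribution functions $F_i$ and $G_j$. Throughout we work under
\[
H_0:\ \bm X\text{ and }\bm Y\text{ are independent.}
\]
Put $N=pq$. An index $s=(i,j)$ has \emph{row} $i\le p$ and \emph{column} $j\le q$. For each $s$, the points $Z_{ks}=(F_i(X_{ki}),G_j(Y_{kj}))$, $1\le k\le n$, are independent and uniform on $(0,1)^2$.

For each class we specify a rank correlation $T_s$, a standardized version $\xi_s$, a measure $\rho_{st}$ of the dependence between $T_s$ and $T_t$, and constants $\beta,\mu,\kappa,\theta$.

\subsection{Simple linear rank-based statistics}

Let $R_{ki}$ and $R'_{kj}$ be the ranks of $X_{ki}$ and $Y_{kj}$ in their samples of size $n$. For non-constant Lipschitz functions $f$ and $g$, let
\[
T_s=\frac1n\sum_{k=1}^n f\Big(\frac{R_{ki}}{n+1}\Big)g\Big(\frac{R'_{kj}}{n+1}\Big),
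\]
and suppose that $\E T_s=0$. Spearman's $\rho$ is of this form, up to scale. Set
\begin{equation}\label{nondeg}
\xi_s=T_s^2/\var(T_s),\qquad \rho_{st}=|\operatorname{cor}(T_s,T_t)|,\qquad \beta=\mu=\kappa=1,\qquad \theta=1/3 .
\end{equation}

\subsection{Non-degenerate rank-based U-statistics}

Let $h$ be a bounded symmetric kernel of order $m$ that depends on its arguments only through their coordinatewise ranks. Let
\begin{equation}\label{U}
T_s=\binom nm^{-1}\sum_{k_1<\dots<k_m}h(Z_{k_1s},\dots,Z_{k_ms}),
\end{equation}
and suppose that $\E T_s=0$. Write $h_l$ for the function obtained by integrating the last $m-l$ arguments of $h$ over $(0,1)^2$. This class consists of the kernels with $\|h_1\|_2>0$, such as that of Kendall's $\tau$. We again use \eqref{nondeg}.

\subsection{Degenerate rank-based U-statistics}

Let $T_s$ be as in \eqref{U}, but suppose that $h_1=0$ and
\[
h_2(z,z')=\sum_v\lambda_v\phi_v(z)\phi_v(z'),\qquad \lambda_1\ge\lambda_2\ge\dots>0,\qquad \Lambda=\sum_v\lambda_v\in(0,\infty).
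\]
The sum may be finite or infinite, and the eigenfunctions $\phi_v$ are orthonormal and uniformly bounded. They have mean zero because $h_1=0$. Hoeffding's $D$, Blum--Kiefer--Rosenblatt's $R$ and Bergsma--Dassios--Yanagimoto's $\tau^*$ belong to this class. Let $\mu$ be the multiplicity of $\lambda_1$, and set
\[
\xi_s=\frac{(n-1)T_s}{\lambda_1\binom m2}+\frac{\Lambda}{\lambda_1},\qquad w_v=\frac{\lambda_v}{\lambda_1},\qquad \kappa=\prod_{v>\mu}(1-w_v)^{-1/2},\qquad\beta=2 .
\]
If there are finitely many eigenvalues, let $M$ be their number and $\theta=1/3$. Otherwise fix
\[
0<\theta<\sup\Big\{\gamma\in[0,1/3):\sum_{v>\lfloor n^{(1-3\gamma)/5}\rfloor}\lambda_v=O(n^{-\gamma})\Big\}
\]
and let $M=\lfloor n^{(1-3\theta)/5}\rfloor$, so that $M\to\infty$. Define
\begin{equation}\label{omega}
\omega_{vs}=n^{-1/2}\sum_{k=1}^n\phi_v(Z_{ks}),\qquad \bm\omega_s^{(d)}=(\omega_{1s},\dots,\omega_{ds}),
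\end{equation}
and let $\rho_{st}=\|\cov(\bm\omega_s^{(M)},\bm\omega_t^{(M)})\|$.

\subsection{The max-sum statistics}

In each class, the sum-type and max-type statistics are
\[
S=\sum_s(T_s^2-\E T_s^2),\qquad L=\max_s\xi_s-2\log N-(\mu-2)\log\log N .
\]
Put $\sigma_S^2=\var(S)$ and $G(y)=\exp\{-\kappa e^{-y/2}/\Gamma(\mu/2)\}$. We impose three assumptions.

\begin{assumption}\label{A1}
There are integers $m_p,m_q\ge1$ with $m_p/p\to0$ such that $\bm X$ is $m_p$-dependent and $\bm Y$ is $m_q$-dependent. That is, $(X_i)_{i\le k}$ is independent of $(X_i)_{i>k+m_p}$ for every $k$, and likewise for $\bm Y$.
\end{assumption}

\begin{assumption}\label{A2}
For some $c_0>0$ and all large $n$, $\var(n^\beta S)\ge c_0Nm_pm_q$.
\end{assumption}

\begin{assumption}\label{A3}
For some $\varepsilon<1$, $\rho_{st}\le\varepsilon$ whenever $s\ne t$. Moreover, $\sum_{s,t}\rho_{st}^2\le N^{1+o(1)}$ and $\log N=o(n^\theta)$.
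\end{assumption}

\begin{theorem}\label{main}
Let Assumptions \ref{A1}--\ref{A3} hold. Then, under $H_0$, in each of the three classes and for all $x,y\in\mathbb R$,
\[
\P(S/\sigma_S\le x,\ L\le y)\longrightarrow\Phi(x)\,G(y).
\]
In particular, $S/\sigma_S$ and $L$ are asymptotically independent.
\end{theorem}

Theorem \ref{main} contains Theorems 2.6, 2.11 and 2.16 of WLF, together with the marginal limits under their hypotheses. As in the proofs of WLF, the margins are taken to be continuous and $m$-dependence has its standard meaning. The hypotheses compare as follows.
\begin{itemize}
\item Their Assumption 2.4 is the $m$-dependence. Their Assumptions 2.5, 2.8 and 2.12, one for each class, imply $m_p/p\to0$ and our Assumption \ref{A2}.
\item Their Assumptions 2.1 and 2.10 give $\rho_{st}\le\varepsilon$. Each of the three theorems also assumes $\max_s\sum_t\rho_{st}^2\le(\log N)^C$, which implies our bound on $\sum_{s,t}\rho_{st}^2$.
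\item In the first two classes they require $N$ to be polynomially bounded in $n$. In the third class their growth condition is the same as ours.
\end{itemize}
Their Assumption 2.2, on the regression constants and the differentiability of $g$, is not needed.

The null law of the max-sum test follows by the continuous mapping theorem.

\begin{corollary}
Under the assumptions of Theorem \ref{main}, if $\hat\sigma_S/\sigma_S\to1$ in probability, then $-2\log\{1-\Phi(S/\hat\sigma_S)\}-2\log\{1-G(L)\}$ converges in distribution to $\chi_4^2$.
\end{corollary}

Call $s=(i,j)$ and $t=(i',j')$ \emph{neighbours} if $|i-i'|\le m_p$ and $|j-j'|\le m_q$. We shall see that $T_s$ is independent of each single non-neighbour. The deletion step of WLF treats it as independent of all its non-neighbours jointly, which fails in the simplest case.

\begin{example}\label{ex}
Let all coordinates be independent, and let $T_{ij}=\bm x_i^\top\bm y_j$ be Spearman's $\rho$, where $\bm x_i$ and $\bm y_j$ are the centred rank vectors scaled to unit length. Each of these vectors has covariance $P/(n-1)$, where $P$ is a projection of rank $n-1$. Hence, for $i\ne i'$ and $j\ne j'$,
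\[
\E(T_{ij}T_{i'j}T_{i'j'}T_{ij'})=\operatorname{tr}(P^4)/(n-1)^4=(n-1)^{-3}\ne0 .
\]
Since $\E T_{ij}=0$, $T_{ij}$ is not independent of the other three factors, however distant they are.
\end{example}

\section{Conclusion}

Conditioning on one sample reduces the joint null limit of the rank-based maximum and sum to a calculation with independent blocks. With the exceedance counts omitted, the same calculation proves the central limit theorems of WLF (their Theorems 2.5, 2.10 and 2.15) under Assumptions \ref{A1} and \ref{A2} alone. WLF also state Gumbel limits without $m$-dependence and results on power, and they estimate $\sigma_S$ by permutations. Those matters are separate from the asymptotic independence theorem and are not treated here.

\appendix
\section{Proofs of theorems}

\subsection*{Proof of Theorem \ref{main}}

Fix $y\in\mathbb R$ and put
\[
z=2\log N+(\mu-2)\log\log N+y,\qquad \nu=\frac{\kappa e^{-y/2}}{\Gamma(\mu/2)},\qquad W_s=n^\beta(T_s^2-\E T_s^2).
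\]
Let $\sigma^2=\var(\sum_sW_s)$. Then $S/\sigma_S=\sigma^{-1}\sum_sW_s$, $\sigma^2\ge c_0Nm_pm_q$, and $\{L\le y\}=\{\max_s\xi_s\le z\}$.

We use two lemmas, proved in Appendix B. Neither of them involves $m$-dependence.

\begin{lemma}\label{tail}
(a) $N\P(\xi_s>z)\to\nu$.

(b) For some $c>0$, $\max_{s\ne t}\P(\xi_s>z,\ \xi_t>z)=O(N^{-1-c})$.
\end{lemma}

\begin{lemma}\label{mom}
We have $\max_s\|W_s\|_4\le C$. Moreover, for every $\eta>0$ there is $\zeta>0$ such that, for all large $n$:

(a) $|\cov(W_s,W_t)|\le\eta$ whenever $\rho_{st}\le\zeta$;

(b) $|\cov(W_{s_1}W_{s_2},W_{s_3}W_{s_4})|\le\eta$ whenever $T_{s_a}$ is independent of $T_{s_{a'}}$ for each $a\in\{1,2\}$ and each $a'\in\{3,4\}$.
\end{lemma}

Let $\cX_i=(X_{1i},\dots,X_{ni})$, and let $\cY=(\bm Y_1,\dots,\bm Y_n)$. By Assumption \ref{A1}, the rank vector of $\cX_i$ is a uniform permutation independent of $\cY$ and $(\cX_{i'})_{|i'-i|>m_p}$ jointly. Given these variables, the permutation that matches the ranks of $X_i$ to those of $Y_j$ is therefore still uniform. As $T_{ij}$ is a function of that permutation, its law depends only on $n$, and
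\begin{equation}\label{indep}
T_{ij}\ \text{ is independent of }\ \big(\cY,\ (\cX_{i'})_{|i'-i|>m_p}\big).
\end{equation}
The same holds with rows and columns exchanged. In particular, $T_s$ and $T_t$ are independent unless $s$ and $t$ are neighbours.

\medskip\noindent\emph{Step I: fourth moments.}
Call $(s_1,\dots,s_4)$ \emph{linked} if each of its four rows is within $m_p$ of one of the other three, and each of its four columns is within $m_q$ of one of the other three. If a quadruple is not linked, then by \eqref{indep} one of the centred variables $W_{s_a}$ is independent of the other three. Hence
\begin{equation}\label{unlinked}
\E(W_{s_1}W_{s_2}W_{s_3}W_{s_4})=\cov(W_{s_1}W_{s_2},W_{s_3}W_{s_4})=0 .
\end{equation}
In a linked quadruple, two of the rows can be selected so that each of the other two is within $m_p$ of a selected one. The same is true of the columns. For $A\subset\{1,\dots,p\}$, the number of linked quadruples with all rows in $A$ is thus at most
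\begin{equation}\label{count}
C(|A|m_p)^2(qm_q)^2\le C(|A|/p)^2\sigma^4 .
\end{equation}
Since $\|W_s\|_4\le C$, it follows that
\begin{equation}\label{fourth}
\Big\|\sigma^{-1}\sum_{i\in A}\sum_{j\le q}W_{ij}\Big\|_4\le C(|A|/p)^{1/2}.
\end{equation}

\medskip\noindent\emph{Step II: the product formula.}
Let $K=\lfloor(p/m_p)^{1/2}\rfloor$, so that $K\to\infty$, and let $\ell=\lfloor p/K\rfloor$. Form the blocks of rows
\[
A_b=\{(b-1)\ell+1,\dots,b\ell-m_p\},\qquad 1\le b\le K.
\]
The set $A_0$ of remaining rows has size at most $K(m_p+1)=o(p)$. For $0\le b\le K$, put
\[
S_b=\sigma^{-1}\sum_{i\in A_b}\sum_{j\le q}W_{ij},\qquad D_b=\sum_{i\in A_b}\sum_{j\le q}I(\xi_{ij}>z).
\]
By \eqref{fourth} and Lemma \ref{tail}(a),
\begin{equation}\label{small}
\|S_0\|_4\to0,\quad \E D_0\to0;\qquad \|S_b\|_4\le CK^{-1/2},\quad \E D_b\le C/K\quad(b\ge1).
\end{equation}
From now on, $b$ ranges over $1,\dots,K$. Given $\cY$, the pairs $(S_b,D_b)$ are independent by Assumption \ref{A1}. Also, $\E(S_b\mid\cY)=0$ and $\E(D_b\mid\cY)=\E D_b$ by \eqref{indep}. Fix $u\in\mathbb R$. Discarding $A_0$ by \eqref{small}, we get
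\begin{equation}\label{product}
\E\{e^{\ii uS/\sigma_S}I(L\le y)\}=\E\prod_b\E\{e^{\ii uS_b}I(D_b=0)\mid\cY\}+o(1).
\end{equation}
Write $e^{\ii uS_b}I(D_b=0)=e^{\ii uS_b}-I(D_b>0)-(e^{\ii uS_b}-1)I(D_b>0)$. Taylor's formula and the inequality $0\le D_b-I(D_b>0)\le D_b(D_b-1)$ give
\begin{multline*}
\big|e^{\ii uS_b}I(D_b=0)-(1+\ii uS_b-u^2S_b^2/2-D_b)\big|\\
\le |uS_b|^3+|uS_b|I(D_b>0)+D_b(D_b-1)=:R_b .
\end{multline*}
Let $\gamma_b=u^2\E(S_b^2\mid\cY)/2+\E D_b\ge0$. The $b$th factor in \eqref{product} is then within $\E(R_b\mid\cY)$ of $1-\gamma_b$, which is within $\gamma_b^2$ of $e^{-\gamma_b}$. By \eqref{small} and H\"older's inequality,
\[
\E|S_b|^3\le CK^{-3/2},\qquad \E\{|S_b|I(D_b>0)\}\le\|S_b\|_4(\E D_b)^{3/4}\le CK^{-5/4},\qquad \E\gamma_b^2\le CK^{-2}.
\]
For complex numbers of modulus at most one, $|\prod x_b-\prod x'_b|\le\sum|x_b-x_b'|$. Therefore
\begin{equation}\label{key}
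\Big|\E\{e^{\ii uS/\sigma_S}I(L\le y)\}-\E e^{-\sum_b\gamma_b}\Big|\le CK^{-1/4}+\sum_b\E\{D_b(D_b-1)\}+o(1).
\end{equation}

\medskip\noindent\emph{Step III: the right side of \eqref{key} tends to zero.}
There are at most $9Nm_pm_q$ ordered pairs of neighbours, and only these pairs contribute to $\sigma^2$. Lemma \ref{mom}(a) with $\eta=c_0/18$ gives
\[
c_0Nm_pm_q\le\sigma^2\le\frac{c_0}2Nm_pm_q+C\,\#\{(s,t):\rho_{st}>\zeta\}.
\]
The last count is at most $\zeta^{-2}\sum_{s,t}\rho_{st}^2\le N^{1+o(1)}$. Hence $m_pm_q\le N^{o(1)}$. Splitting the pairs $s\ne t$ into non-neighbours and neighbours, and applying Lemma \ref{tail}(b) to the latter, we obtain
\[
\sum_b\E\{D_b(D_b-1)\}\le\sum_b(\E D_b)^2+CNm_pm_q\cdot N^{-1-c}\longrightarrow0 .
\]

\medskip\noindent\emph{Step IV: $\sum_b\gamma_b\to u^2/2+\nu$ in probability.}
Lemma \ref{tail}(a) and \eqref{small} give $\sum_b\E D_b\to\nu$. Let $H=\sum_b\E(S_b^2\mid\cY)$. The $S_b$ are uncorrelated, so $\E H=\E(S/\sigma_S-S_0)^2\to1$. By conditional independence,
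\[
\var(H)\le\sum_b\E S_b^4+\sum_{b\ne b'}\cov(S_b^2,S_{b'}^2).
\]
The first sum is $O(1/K)$. The second is $\sigma^{-4}$ times a sum of terms $\cov(W_{s_1}W_{s_2},W_{s_3}W_{s_4})$, where $s_1,s_2$ lie in one block and $s_3,s_4$ in another. By \eqref{unlinked} and \eqref{count}, at most $C\sigma^4$ of these terms are nonzero. Indices in different blocks are not neighbours, so the terms tend to zero uniformly by Lemma \ref{mom}(b). Thus $\var(H)\to0$, and $H\to1$ in probability.

\medskip
Steps III and IV, \eqref{key} and bounded convergence show that
\[
\E\{e^{\ii uS/\sigma_S}I(L\le y)\}\longrightarrow e^{-u^2/2}e^{-\nu}\qquad\text{for every }u\in\mathbb R .
\]
Taking $u=0$ gives $\P(L\le y)\to e^{-\nu}=G(y)>0$. By L\'evy's continuity theorem, the conditional law of $S/\sigma_S$ given $\{L\le y\}$ tends to $N(0,1)$. This proves the theorem. \hfill$\Box$

\section{Proofs of lemmas}

We first approximate $\xi_s$ by a quadratic form in finitely many normalized sums. For the third class, this is the spectral truncation of Drton, Han and Shi (2020). The first two classes fit the same pattern, with the single weight $w_1=1$ and
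\[
\phi_1(x,x')=f_0(x)g_0(x')/\tau\qquad\text{or}\qquad\phi_1=mh_1/\tau,
\]
respectively. Here $f_0=f-\int_0^1f$, $g_0=g-\int_0^1g$, and the constant $\tau>0$ is chosen so that $\|\phi_1\|_2=1$. In every class the $\phi_v$ are centred, orthonormal and uniformly bounded, and we use the notation \eqref{omega}. For $d$ not exceeding the number of weights, put
\[
\xi_s^{(d)}=\sum_{v\le d}w_v\omega_{vs}^2,\qquad \delta_d=\sum_{v>d}w_v .
\]
Note that $\delta_d$ can be made smaller than any positive number by the choice of $d$.

\begin{lemma}\label{approx}
For large $n$ and $2\le r\le n/2$, with $C$ independent of $r$, $d$ and $s$,
\begin{equation}\label{app}
\|\xi_s-\xi_s^{(d)}\|_r\le Cr\big(\delta_d+\sqrt{r/n}\big).
\end{equation}
For fixed $d$, $\|\cov(\bm\omega_s^{(d)},\bm\omega_t^{(d)})\|\le\rho_{st}+o(1)$ uniformly in $s$ and $t$. In the first two classes, we also have $n\var(T_s)\to\tau^2$ and
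\begin{equation}\label{lin}
\|T_s/\|T_s\|_2-\omega_{1s}\|_r\le Cr/\sqrt n\qquad(2\le r\le n).
\end{equation}
\end{lemma}

\subsection*{Proof of Lemma \ref{approx}}

We use two standard inequalities, valid for $r\ge2$ and obtained by integrating exponential tail bounds. First, let $\psi$ be a bounded symmetric kernel of order $l$ that integrates to zero in each argument, and let $U_n(\psi)$ be its U-statistic based on $Z_{1s},\dots,Z_{ns}$. Then (Arcones and Gin\'e, 1993, Proposition 2.3)
\begin{equation}\label{AG}
\|U_n(\psi)\|_r\le C_l\|\psi\|_\infty(r/n)^{l/2}.
\end{equation}
In particular, $\|\omega_{vs}\|_r\le C\sqrt r$. Second, if $\pi$ is a uniform permutation of $\{1,\dots,n\}$ and $(d_{kl})$ is a fixed array, then (Maurey, 1979)
\begin{equation}\label{perm}
\Big\|\sum_kd_{k\pi(k)}-\E\sum_kd_{k\pi(k)}\Big\|_r\le C\sqrt{rn}\,\max_{k,l}|d_{kl}| .
\end{equation}
For U-statistics, write Hoeffding's decomposition as $T_s=\sum_{l=1}^m\binom mlU_n(h^{(l)})$. Each $h^{(l)}$ satisfies the hypotheses of \eqref{AG}, and $h^{(1)}=h_1$.

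\medskip\noindent\emph{The degenerate class.}
Here $h^{(1)}=0$ and $h^{(2)}=h_2$. Since $(n-1)U_n(\phi_v\otimes\phi_v)=\omega_{vs}^2-1-U_n(\phi_v^2-1)$, we have
\begin{multline*}
\xi_s-\xi_s^{(d)}=\delta_d-\sum_{v\le d}w_vU_n(\phi_v^2-1)+(n-1)U_n\Big(\sum_{v>d}w_v\,\phi_v\otimes\phi_v\Big)\\
+\frac{n-1}{\lambda_1\binom m2}\sum_{l\ge3}\binom mlU_n(h^{(l)}).
\end{multline*}
By \eqref{AG}, the four terms have $L^r$ norms at most $\delta_d$, $C\sqrt{r/n}$, $Cr\delta_d$ and $Cr\sqrt{r/n}$. This is \eqref{app}. The covariance bound holds because $d\le M$ for large $n$.

\medskip\noindent\emph{The first two classes.}
We claim that
\begin{equation}\label{haj}
\|\sqrt n\,T_s-\tau\omega_{1s}\|_r\le Cr/\sqrt n\qquad(2\le r\le n).
\end{equation}
For U-statistics, apply \eqref{AG} to the terms with $l\ge2$ in Hoeffding's decomposition.

For linear rank statistics, write $Z_{ks}=(V_k,V'_k)$, and let $\pi$ match the rank of $V_k$ to the rank of $V'_k$. This permutation is uniform and independent of the order statistics $V_{(k)}$ and $V'_{(l)}$. Put
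\[
d_{kl}=f_0\Big(\frac k{n+1}\Big)g_0\Big(\frac l{n+1}\Big)-f_0(V_{(k)})g_0(V'_{(l)}).
\]
Replacing $f,g$ by $f_0,g_0$ changes $T_s$ only by a constant, and $\E T_s=0$. Hence, with $\E_\pi$ denoting expectation given the order statistics,
\[
nT_s-\sqrt n\,\tau\omega_{1s}=\sum_kd_{k\pi(k)}-\E_\pi\sum_kd_{k\pi(k)}-\frac1n\sum_kf_0(V_k)\sum_kg_0(V'_k).
\]
The Lipschitz property and the Dvoretzky--Kiefer--Wolfowitz inequality give $\|\max_{k,l}|d_{kl}|\|_r\le C\sqrt{r/n}$. Applying \eqref{perm} conditionally, we see that the centred sum has $L^r$ norm at most $Cr$. So does the last term, by \eqref{AG} with $l=1$. This proves \eqref{haj}.

Taking $r=2$ in \eqref{haj} gives $\sqrt n\|T_s\|_2=\tau+O(n^{-1/2})$, and \eqref{lin} follows. The covariance bound follows from \eqref{lin} with $r=2$. Finally, factor $\xi_s-\omega_{1s}^2$ as a difference of squares. By the Cauchy--Schwarz inequality and \eqref{lin} with $2r$ in place of $r$, its $L^r$ norm is at most $C(r/\sqrt n)\sqrt r$. This is \eqref{app}. \hfill$\Box$

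\subsection*{Proof of Lemma \ref{tail}}

Take $r=2\log N$, so that $z\sim r$ and $r=o(n^{1/3})$. By Markov's inequality, a random variable exceeds $e$ times its $L^r$ norm in absolute value with probability at most $e^{-r}=N^{-2}$.

\medskip\noindent(a) Let $B_1,B_2,\dots$ be independent standard normal variables. Zolotarev (1961) showed that, as $x\to\infty$,
\[
\P\Big(\sum_vw_vB_v^2>x\Big)\sim\frac{\kappa}{\Gamma(\mu/2)}(x/2)^{\mu/2-1}e^{-x/2}.
\]
At $x=z$, the right side is asymptotic to $\nu/N$. It therefore suffices to show that $\P(\xi_s>z)\sim\P(\sum_vw_vB_v^2>z)$.

For the third class, this is the moderate deviation theorem for a single degenerate U-statistic (Drton, Han and Shi, 2020, Theorem 4.1). Under the kernel conditions of Section 2.3, it states that $\P(\xi_s>x)/\P(\sum_vw_vB_v^2>x)\to1$ uniformly in $0\le x\le e_nn^\theta$, for any positive $e_n\to0$.

For the first two classes, \eqref{lin} gives $|\xi_s^{1/2}-|\omega_{1s}||\le\epsilon_n:=Cr/\sqrt n$ outside an event of probability $N^{-2}$. Cram\'er's theorem for bounded i.i.d.\ summands (Petrov, 1975, Chapter VIII) states that $\P(|\omega_{1s}|>x)\sim\P(|B_1|>x)$ for $0\le x=o(n^{1/6})$. Apply it at $x=\sqrt z\pm\epsilon_n$. Since $\epsilon_n\sqrt z\to0$, both normal tails are asymptotic to $\P(B_1^2>z)$, as required.

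\medskip\noindent(b) Choose $\eta\in(0,1/3)$ so small that
\[
\varrho:=\frac{2(1-\eta)^2(1-3\eta)}{1+\varepsilon}>1 .
\]
By \eqref{app}, we can fix $d$ such that $\|\xi_s-\xi_s^{(d)}\|_r\le\eta r$ for large $n$. Let $\bm\omega=(\bm\omega_s^{(d)},\bm\omega_t^{(d)})\in\mathbb R^{2d}$. Outside an event of probability $2N^{-2}$, the inequalities $\xi_s>z$ and $\xi_t>z$ imply
\[
\|\bm\omega\|^2\ge\xi_s^{(d)}+\xi_t^{(d)}\ge2(z-e\eta r)\ge2(1-3\eta)r .
\]
Fix a finite set of unit vectors $\bm\alpha\in\mathbb R^{2d}$ such that $\max_{\bm\alpha}\bm\alpha^\top\bm x\ge(1-\eta)\|\bm x\|$ for all $\bm x$. The last display then forces $\bm\alpha^\top\bm\omega\ge\{\varrho(1+\varepsilon)r\}^{1/2}$ for one of these vectors.

The covariance matrix of $\bm\omega$ has identity diagonal blocks. By Lemma \ref{approx}, $\var(\bm\alpha^\top\bm\omega)\le1+\varepsilon+o(1)$. Also, $\bm\alpha^\top\bm\omega$ is a sum of $n$ independent centred terms bounded by $C/\sqrt n$, and $r=o(n)$. Bernstein's inequality therefore bounds the probability for each $\bm\alpha$ by $\exp\{-(\varrho+o(1))r/2\}=N^{-\varrho+o(1)}$, uniformly in $s\ne t$. A union bound finishes the proof. \hfill$\Box$

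\subsection*{Proof of Lemma \ref{mom}}

By \eqref{app} with $d=1$, every fixed moment of $\xi_s$ is bounded. Also, $W_s$ is a polynomial in $\xi_s$ of degree at most two with bounded coefficients; in the first two classes this uses $n\var(T_s)\to\tau^2$. Hence $\|W_s\|_4\le C$.

If (b) fails, there is a subsequence of $n$, with indices $s_1,\dots,s_4$ depending on $n$, along which its hypothesis holds and the covariance exceeds $\eta$ in absolute value. If (a) fails for every $\zeta$, there is such a subsequence with two indices $s_1,s_3$ and $\rho_{s_1s_3}\to0$. In either case, pass to a further subsequence along which the coefficients of the polynomial and all the covariances $\cov(\omega_{vs_a},\omega_{v's_{a'}})$ converge. Let $(B_{va})$ be a centred Gaussian family with the limiting covariances.

For fixed $d$, the multivariate Lindeberg theorem shows that $(\omega_{vs_a})_{v\le d,\,a}$ converges in law to $(B_{va})_{v\le d,\,a}$. By \eqref{app} with $r=2$, we may let $\delta_d\to0$ and obtain
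\[
(\xi_{s_a})_a\longrightarrow(\chi_a)_a\ \text{ in law},\qquad \chi_a=\sum_vw_vB_{va}^2 .
\]
All joint moments converge too, since all moments are bounded.

We claim that $\cov(B_{va},B_{v'a'})=0$ whenever $a\le2<a'$. In case (a), this follows from the covariance bound in Lemma \ref{approx}. In case (b), $\xi_{s_a}$ and $\xi_{s_{a'}}$ are independent, so
\[
0=\cov(\chi_a,\chi_{a'})=2\sum_{v,v'}w_vw_{v'}\cov(B_{va},B_{v'a'})^2,
\]
and the claim follows because the weights are positive. (See Nourdin and Rosi\'nski, 2014, for general covariance criteria of this kind.) The Gaussian families $(B_{va})_{a\le2}$ and $(B_{va})_{a>2}$ are therefore independent, and so are $(\chi_a)_{a\le2}$ and $(\chi_a)_{a>2}$. By convergence of moments, the covariance in (a) or (b) tends to zero along the subsequence, a contradiction. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{AT} Anderson, C. W. and Turkman, K. F. (1991). The joint limiting distribution of sums and maxima of stationary sequences. \emph{J. Appl. Probab.} 28, 33--44.

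\bibitem{AG} Arcones, M. A. and Gin\'e, E. (1993). Limit theorems for $U$-processes. \emph{Ann. Probab.} 21, 1494--1542.

\bibitem{AGG} Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Ann. Probab.} 17, 9--25.

\bibitem{CT} Chow, T. L. and Teugels, J. L. (1979). The sum and the maximum of i.i.d.\ random variables. In \emph{Proceedings of the Second Prague Symposium on Asymptotic Statistics}, 81--92. North-Holland.

\bibitem{DHS} Drton, M., Han, F. and Shi, H. (2020). High-dimensional consistent independence testing with maxima of rank correlations. \emph{Ann. Statist.} 48, 3206--3227.

\bibitem{FJLL} Feng, L., Jiang, T., Li, X. and Liu, B. (2024). Asymptotic independence of the sum and maximum of dependent random variables with applications to high-dimensional tests. \emph{Statist. Sinica} 34, 1745--1763.

\bibitem{HCL} Han, F., Chen, S. and Liu, H. (2017). Distribution-free tests of independence in high dimensions. \emph{Biometrika} 104, 813--828.

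\bibitem{Hs} Hsing, T. (1995). A note on the asymptotic independence of the sum and maximum of strongly mixing stationary random variables. \emph{Ann. Probab.} 23, 938--947.

\bibitem{LD} Leung, D. and Drton, M. (2018). Testing independence in high dimensions with sums of rank correlations. \emph{Ann. Statist.} 46, 280--307.

\bibitem{Ma} Maurey, B. (1979). Construction de suites sym\'etriques. \emph{C. R. Acad. Sci. Paris S\'er. A--B} 288, A679--A681.

\bibitem{NR} Nourdin, I. and Rosi\'nski, J. (2014). Asymptotic independence of multiple Wiener--It\^o integrals and the resulting limit laws. \emph{Ann. Probab.} 42, 497--526.

\bibitem{Pe} Petrov, V. V. (1975). \emph{Sums of Independent Random Variables}. Springer.

\bibitem{Sh} Shi, H. (2026). A note on the finite-exceedance dependence principle for sum--maximum asymptotic independence. arXiv:2611.03351.

\bibitem{WLF} Wang, H., Liu, B. and Feng, L. (2024). Testing independence between high-dimensional random vectors using rank-based max-sum tests. arXiv:2404.02685.

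\bibitem{ZWF} Zhao, P., Wang, H. and Feng, L. (2026). Rank-based tests for mutual independence of high-dimensional random vectors via $L_q$ norm. arXiv:2605.25380.

\bibitem{ZXZL} Zhou, Y., Xu, K., Zhu, L. and Li, R. (2024). Rank-based indices for testing independence between two high-dimensional vectors. \emph{Ann. Statist.} 52, 184--206.

\bibitem{Zo} Zolotarev, V. M. (1961). Concerning a certain probability problem. \emph{Theory Probab. Appl.} 6, 201--204.

\end{thebibliography}

\end{document}
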